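# SHARP BOUNDS ON THE NUMBER OF NORMALS IN THE MAXIMUM PRINCIPLE WITH LIPSCHITZ STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much convexification the state constraint multiplier of the maximum principle requires, when the constraint set in $\mathbb R^n$, $n\ge2$, is locally a Lipschitz epigraph. Call a time regular if the optimal trajectory is strictly differentiable there with nonzero velocity. We show that the multiplier can be chosen so that, at regular times outside a countable set, its direction is a positive combination of at most $\max\{1,n-2\}$ reachable gradients of the oriented distance. This choice preserves the nondegeneracy and normality results of Fontes and Frankowska. The bound is attained along a whole circular arc for the system $\dot x=u$, $|u|\le1$, with a linear cost. Thus, at such times, the convex hull can be removed from the maximum principle when $n\le3$, and in general cannot be when $n\ge4$.

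**Keywords:** optimal control, maximum principle, state constraints, oriented distance, reachable gradient, nondegeneracy, normality.

## 1. Introduction

We consider optimal control problems with a state constraint $x(t)\in K$, where the boundary of $K$ is only Lipschitz. In the maximum principle, the constraint acts through a vector measure $\gamma(t)\mu(dt)$, and $\gamma(t)$ lies in the convex hull of the limiting unit normals to $K$. Such convex hulls appear in the classical statements [2, 15], and in later normal and nondegenerate versions such as [1, 5, 6, 9].

Fontes and Frankowska [5] formulate their constraint qualifications with the reachable gradient $\partial^*d$ of the oriented distance $d$ to $K$. This set of unit vectors involves no convexification. They observe that their *hypotheses* may equally be written with its convex hull. It is then natural to ask whether their *conclusions* can be improved to $\gamma(t)\in\partial^*d(\bar x(t))$ and, if not, how many elements of $\partial^*d$ are needed to produce $\gamma(t)$.

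Carathéodory's theorem gives the bound $n$, and a short argument lowers it to $n-1$ for $n\geq 2$. We prove that at regular times, countably many excepted, a suitable multiplier needs only $\max\{1,n-2\}$ elements. Nondegeneracy and normality are retained under the hypotheses of [5]. No convexity of the dynamics is assumed, and no regularity of $K$ beyond the Lipschitz property along the trajectory.

We then construct examples showing that both bounds are attained. In the main one, the data other than $K$ are smooth, the minimizer is a circular arc, and the nondegenerate multiplier is unique after the initial time. Its direction needs $n-2$ reachable gradients at almost every time. In $\mathbb R^4$, it can be made almost orthogonal to all of them. We know of no earlier result that removes the convex hull for arbitrary Lipschitz constraints in $\mathbb R^3$, or that identifies these numbers.

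The upper bound rests on plane topology. The counting and enclosing arguments of Section 4.2 come from the study of Lipschitz quotient maps by Johnson, Lindenstrauss, Preiss and Schechtman [8] and by Randrianantoanina [12]. Our treatment of the initial time follows Ferreira and Vinter [4] and Ferreira, Fontes and Vinter [3].

Section 2 collects the preliminaries. The results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, and $\ell$ for Lebesgue measure. The limiting normal cone and the Clarke tangent cone to $K$ are $N_K$ and $T_K$, and $P^\circ$ is the negative polar of $P$.

For a locally Lipschitz $\psi$, the limiting subdifferential is $\partial\psi$. The symmetric subdifferential (see [11]) is
$$\partial^0\psi(x):=\partial\psi(x)\cup\big(-\partial(-\psi)(x)\big).$$
It has closed graph, and $\operatorname{conv}\partial^0\psi=\operatorname{conv}\partial\psi$ is Clarke's generalized gradient. For locally Lipschitz $\psi$ and $G$ we have [14, Theorem 10.49]
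$$\partial(\psi\circ G)(p)\subseteq\bigcup_{\xi\in\partial\psi(G(p))}\partial(\xi\cdot G)(p).\tag{1}$$

The oriented distance is $d:=d_K-d_{K^c}$. The set $\partial^*d(z)$ consists of all limits of $\nabla d(z_i)$ with $z_i\to z$. Allowing only $z_i\notin K$ gives $\partial^{*>}d(z)$, and $\partial^>d(z):=\operatorname{conv}\partial^{*>}d(z)$.

### 2.2. Reachable Gradients of the Oriented Distance

A closed set $K$ is *wedged* at $z\in\operatorname{bdy}K$ if $\operatorname{int}T_K(z)\ne\emptyset$. By [13], this means that near $z$, in suitable orthonormal coordinates,
$$K=\{\psi\le0\},\qquad\psi(x',x_n)=\phi(x')-x_n,\qquad\phi\text{ Lipschitz}.$$

**Lemma 2.1.** *If $K$ is wedged at $z$, then*
$$\partial^{*>}d(z)=\{\xi/|\xi|:\xi\in\partial\psi(z)\},\qquad\partial^*d(z)=\{\xi/|\xi|:\xi\in\partial^0\psi(z)\}.$$
*Each of these sets generates the convex cone $T_K(z)^\circ$, and $0\notin\partial^>d(z)$.*

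*Proof.* Let $\hat K$ be the closure of $K^c$. Then $N_K(z)=\mathbb R_+\partial\psi(z)$ and $N_{\hat K}(z)=\mathbb R_+\partial(-\psi)(z)$.

A gradient of $d$ outside $K$ is a unit proximal normal to $K$ at the nearest point. Conversely, a unit proximal normal $\nu$ at $y$ equals $\nabla d(y+h\nu)$ for small $h>0$. Hence $\partial^{*>}d(z)$ is the set of unit vectors of $N_K(z)$. In the same way, the limits taken from $\operatorname{int}K$ are the unit vectors of $-N_{\hat K}(z)$.

Suppose $d$ is differentiable at $y\in\operatorname{bdy}K$ near $z$. Since $d(y+he_n)\le-ch$ for some $c>0$ and small $h>0$, we have $\nabla d(y)\ne0$. So $\nu=\nabla d(y)/|\nabla d(y)|$ is a Fréchet normal to $K$, whence $d(y+h\nu)=h+o(h)$ and $\nabla d(y)=\nu$. Boundary points therefore give no further limits.

The last assertion follows because all elements of $\operatorname{conv}\partial^0\psi(z)=\operatorname{conv}\partial\psi(z)$ have last coordinate $-1$. ∎

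**Remark 2.2.** Lemma 2.2 of [5] states that $\partial^*d(z)=\partial^{*>}d(z)$ at wedged points. This fails at the origin for $K=\{x_2\ge-|x_1|\}$, where the first set is an arc and the second has two points. Since both generate the same convex cone, the reformulations of the constraint qualifications in [5] remain valid. Here the distinction matters; see Proposition 3.5(a).

The next lemma is a variant of the theorems of Fenchel and of Hanner and Rådström [7].

**Lemma 2.3.** *Let $X$ be a Euclidean space of dimension $l$, $S\subseteq X$ compact, and $\gamma,v\in X$ with $v\cdot\xi<0$ for all $\xi\in S\cup\{\gamma\}$. Assume that every $w\in X$ orthogonal to $\gamma$ is orthogonal to some element of $S$. Then $\gamma$ is a positive combination of at most $\max\{1,l-1\}$ elements of $S$.*

*Proof.* Rescale all vectors into the affine hyperplane $\{v\cdot\xi=-1\}$ and take $\gamma$ as its origin. Then $S$ becomes a nonempty compact set $S'\subset\mathbb R^{l-1}$ meeting every $w^\perp$. If $l\le2$, this gives $0\in S'$. If $l\ge3$, it suffices to find a unit $w$ with $0\in\operatorname{conv}(S'\cap w^\perp)$, and to apply Carathéodory's theorem in $w^\perp$.

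Suppose there is none. For each unit $w$, some vector has positive scalar product with all of $S'\cap w^\perp$. By compactness, the same vector works for nearby $w$. A partition of unity gives a smooth map $V$ on the unit sphere with $V(w)\cdot\xi>0$ for $\xi\in S'\cap w^\perp$.

Replace $V(w)$ by the projection of $V(w)+V(-w)$ onto $w^\perp$. The inequality persists, so $V$ does not vanish. The map $V/|V|$ is even, so its degree modulo 2 is zero [10]. But $V(w)\perp w$ makes it homotopic to the identity, a contradiction. ∎

**Proposition 2.4.** *Let $n\ge2$ and let $K$ be wedged at $z$. Every nonzero $\gamma\in T_K(z)^\circ$ is a positive combination of at most $n-1$ elements of $\partial^*d(z)$.*

*Proof.* Let $w$ be orthogonal to no element of $\partial^0\psi(z)$. The same holds at all points of a ball $V$ around $z$. By (1), $h\mapsto\psi(x+hw)$ has no local extremum while $x+hw\in V$, so it is injective there. Hence $\psi(x+hw)-\psi(x)$ has constant sign on the convex set $\{(x,h):h>0,\ x\in V,\ x+hw\in V\}$, say negative.

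Then $\xi\cdot w\le0$ on the generalized gradient at $z$. The inequality is strict on $\partial^0\psi(z)$, hence on its convex hull, so $\gamma\cdot w\ne0$. Lemma 2.3 applies. ∎

### 2.3. Maximum Principle

Consider the problem
$$(P)\quad\begin{cases}\text{Minimize }g(x(1))\text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e. in }[0,1],\\ x(0)=x_0,\quad x(1)\in K_1,\quad x(t)\in K\subseteq\mathbb R^n\ \text{ for all }t.\end{cases}$$
Let $(\bar x,\bar u)$ be a local minimizer with respect to the uniform distance between trajectories. Its set of contact times is $\mathcal C:=\{t:\bar x(t)\in\operatorname{bdy}K\}$. We assume the following, for some $\delta'>0$.

- **H1:** $f(\cdot,x,\cdot)$ is Lebesgue $\times$ Borel measurable, and $U$ is measurable with nonempty closed values.
- **H2:** $f(t,\cdot,u)$ is $C_f$-Lipschitz on $B(\bar x(t),\delta')$ for a.e. $t$ and all $u\in U(t)$.
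- **H3:** $|f(t,x,u)|\le C_u$ for $x\in B(\bar x(t),\delta')$, $u\in U(t)$.
- **H4:** $g$ is Lipschitz near $\bar x(1)$.
- **H5:** $K$ and $K_1$ are closed.
- **H6:** $K$ is wedged at $\bar x(t)$ for all $t\in\mathcal C$.

H1–H5 are the hypotheses of [5], and H6 is the one added in its Corollary 3.5.

A *multiplier* consists of $\lambda\in\{0,1\}$, an absolutely continuous $p$ and a finite Borel measure $\mu\ge0$, not all zero, together with a Borel map $\gamma$. With
$$q(t):=p(t)+\int_{[0,t[}\gamma\,d\mu\quad(t<1),\qquad q(1):=p(1)+\int_{[0,1]}\gamma\,d\mu,$$
they must satisfy
$$-\dot p(t)\in q(t)\operatorname{conv}\partial_x^*f(t,\bar x(t),\bar u(t))\ \text{ a.e.},\qquad-q(1)\in\lambda\partial g(\bar x(1))+N_{K_1}(\bar x(1)),\tag{2}$$
$$q(t)\cdot\big(f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))\big)\le0\quad\text{for a.e. }t\text{ and all }u\in U(t),\tag{3}$$
$$\operatorname{supp}\mu\subseteq\mathcal C,\qquad\gamma(t)\in\partial^>d(\bar x(t))\quad\mu\text{-a.e.}\tag{4}$$
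Here $\partial_x^*f$ is the set of limits of Jacobians in $x$.

We use the maximum principle in the form of [15, Theorem 9.3.1]. Under H1–H5, let the state constraint be $h(t,x(t))\le0$, with $h$ upper semicontinuous and uniformly Lipschitz in $x$. Then there is a multiplier, with (4) replaced by this condition: for $\mu$-a.e. $t$, the vector $\gamma(t)$ lies in the convex hull of the limits of $\nabla_xh(t_j,x_j)$, where $(t_j,x_j)\to(t,\bar x(t))$ and $h(t_j,x_j)>0$.

### 2.4. Nondegeneracy and Normality

A multiplier is *normal* if $\lambda=1$, and *nondegenerate* if $\lambda+\|q\|_{L^\infty}+\mu(]0,1])>0$. Set
$$D:=\Big\{t:\max_{\xi\in\partial^*d(\bar x(t))}\xi\cdot\dot{\bar x}(t)\ge0\Big\},\qquad\Lambda(t,z):=\inf_{u\in U(t)}\max_{\xi\in\partial^*d(z)}\xi\cdot\big(f(t,z,u)-f(t,z,\bar u(t))\big).$$
The constraint qualifications of [5] are the following.

**CQd:** If $0\in\mathcal C$ and $\ell(D\cap[0,\alpha])>0$ for all $\alpha>0$, then there is $\delta>0$ such that, for every $\varepsilon>0$, $\Lambda(t,x_0)<-\delta$ on a subset of $D\cap[0,\varepsilon]$ of positive measure.

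**CQn:** For each $\tau\in\mathcal C\setminus\{0\}$ there are $\varepsilon,\delta>0$ with $\Lambda(t,\bar x(\tau))<-\delta$ for a.e. $t\in D\cap[\tau-\varepsilon,\tau]$.

Under CQd a nondegenerate multiplier exists [5, Theorem 3.3]. Under CQn, nondegenerate multipliers are normal whenever $\bar x(1)\in\operatorname{int}K_1$ [5, Theorem 3.7].

## 3. Upper and Lower Bounds

We call $t\in\,]0,1[$ *regular* if $(\bar x(s)-\bar x(s'))/(s-s')$ has a nonzero limit as $s,s'\to t$, $s\ne s'$. For a regular contact time, put
$$S(t):=\partial^*d(\bar x(t))\cap\dot{\bar x}(t)^\perp.$$

**Theorem 3.1.** *Let $n\ge2$ and let $(\bar x,\bar u)$ be a local minimizer satisfying H1–H6. There are a multiplier and a countable set $Z$ such that, for $\mu$-a.e. regular $t\notin Z$:*

*(a) every linear hyperplane containing $\gamma(t)$ meets $S(t)$;*

*(b) $\gamma(t)$ is a positive combination of at most $\max\{1,n-2\}$ elements of $S(t)$.*

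*If CQd holds, this multiplier can be taken nondegenerate. If moreover CQn holds and $\bar x(1)\in\operatorname{int}K_1$, it is then normal.*

A function with one-sided limits everywhere has only countably many discontinuities. This gives the following consequence.

**Corollary 3.2.** *In Theorem 3.1, let $n\in\{2,3\}$. Assume that $\dot{\bar x}$ has a representative with one-sided limits everywhere and with at most countably many zeros. Then $\gamma(t)/|\gamma(t)|\in\partial^*d(\bar x(t))$ for $\mu$-a.e. $t$ outside a countable set.*

**Remark 3.3.** Let $K=K'\times\mathbb R^l$ with $K'\subseteq\mathbb R^{n'}$, $n'\geq2$. The theorem then holds with $n'$ in place of $n$, provided regular times and $S(t)$ are defined from $K'$ and the first $n'$ components of $\bar x$. Indeed, Section 4.2 involves only a set and a curve, and can be applied to these. In particular, states added to represent an integral cost do not increase the bound.

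The next theorem shows that the bound is attained.

**Theorem 3.4.** *Let $n\ge3$, and let $\Gamma\subset\mathbb R^{n-2}$ be the image of a smooth periodic map, with $0\in\operatorname{conv}\Gamma$. Take*
$$f(t,x,u)=u,\quad U(t)=B,\quad K_1=\mathbb R^n,\quad x_0=(1,0,0),\quad g(x)=x_1\sin1-x_2\cos1,\tag{5}$$
*and $\bar x(t)=(\cos t,\sin t,0)\in\mathbb R^2\times\mathbb R^{n-2}$. There is a closed set $K$, wedged at every boundary point and with $C^\infty$ boundary off the circle carrying $\bar x$, such that:*

*(a) $\bar x$ is a strict local minimizer, $\mathcal C=[0,1]$, and H1–H6, CQd and CQn hold;*

*(b) $\partial^*d(\bar x(t))$ consists of the normalized vectors $-\bar x(t)+(0,0,a)$, $a\in\Gamma$;*

*(c) every nondegenerate multiplier has $\lambda=1$ and $\gamma\,d\mu=-\bar x(t)\,dt$ on $]0,1]$.*

*For a suitable $\Gamma$, the vector $-\bar x(t)$ is, for every $t$, not a positive combination of fewer than $n-2$ elements of $\partial^*d(\bar x(t))$.*

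For instance, let $n=4$ and let $\Gamma$ be the circle of radius $R$ about the origin. Then $\gamma(t)$ makes the angle $\arctan R$ with every reachable gradient, and this angle can be arbitrarily close to $\pi/2$.

Three further improvements are also impossible.

**Proposition 3.5.** *Each of the following occurs for a local minimizer satisfying H1–H6, CQd and CQn, with $K_1=\mathbb R^n$.*

*(a) $n=3$, all $t\in\,]0,1[$ are regular, and no nondegenerate multiplier satisfies Theorem 3.1(b) with $\partial^{*>}d$ in place of $\partial^*d$, whatever the countable set $Z$.*

*(b) $n=3$, and every multiplier has an atom at a regular time $\tau$ with $\gamma(\tau)\notin\mathbb R_+\partial^*d(\bar x(\tau))$. So $Z$ cannot be omitted.*

*(c) $n\ge3$ is arbitrary, and every multiplier has an atom at $t=1$ whose direction requires $n-1$ elements of $\partial^*d(\bar x(1))$.*

## 4. Proofs

### 4.1. Sliding Directions and Multipliers

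We first replace $T_K$ by a larger set, adapted to translations of short pieces of $\bar x$. Put
$$A(t,\varepsilon):=\{a\in\mathbb R^n:\bar x(s)+a\in K\text{ for all }s\in[0,1]\text{ with }|s-t|\le\varepsilon\}.$$
We say that $w$ is *sliding* at $t$ if for every $\varepsilon>0$ there is $\eta>0$ such that
$$\big(A(t,\varepsilon)\cap\eta B\big)+[0,\eta]w\subseteq A(t,\eta).$$
It is enough to check this for small $\varepsilon$. Let $W$ be the interior, in $[0,1]\times\mathbb R^n$, of the set of such pairs $(t,w)$, and let $W(t)$ be its section at $t$.

List all pairs $(J_i,w_i)$ such that $J_i$ is a relatively open interval of $[0,1]$ with rational endpoints, $w_i\in\mathbb Q^n$, and $\overline{J_i}\times\{w_i\}\subset W$. Let $P_k(t)$ be the convex cone generated by $0$ and the $w_i$ with $i\le k$ and $t\in J_i$. Note that $P_k(t)\subseteq P_k(s)$ for $s$ near $t$.

**Lemma 4.1.**

*(i) $W(t)=\mathbb R^n$ for $t\notin\mathcal C$, and $W(t)\supseteq\operatorname{int}T_K(\bar x(t))$ for $t\in\mathcal C$.*

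*(ii) A compact subset of $W(t)$ lies in $P_k(s)$ for all large $k$ and all $s$ in a fixed neighbourhood of $t$.*

*(iii) For each $k$ there is $\eta>0$ with $\bar x(s)+(P_k(s)\cap\eta B)\subseteq K$ for all $s$.*

*Proof.* (i) The first claim is clear. For the second, if $w\in\operatorname{int}T_K(z)$, there is $\varepsilon>0$ with $y+[0,\varepsilon]B(w,\varepsilon)\subseteq K$ for all $y\in K\cap B(z,\varepsilon)$; see [13].

(ii) Cover the compact set by finitely many simplices with rational vertices in $W(t)$. Each vertex is some $w_i$ with $t\in J_i$.

(iii) Let $v_1,\dots,v_j$ be sliding at $t$. Start from $0\in A(t,1)$ and apply the definition $j$ times, each time using the previous $\eta$ as the new $\varepsilon$. This gives $\eta>0$ with $\sum h_iv_i\in A(t,\eta)$ for all $h_i\in[0,\eta]$.

Apply this to the $w_i$ with $i\le k$ and $t\in\overline{J_i}$. The cone they generate contains $P_k(s)$ for $s$ near $t$. Small vectors of a finitely generated cone have representations with small coefficients. So the claim holds for $s$ near $t$, and compactness of $[0,1]$ finishes the proof. ∎

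**Proposition 4.2.** *Under H1–H6 there is a multiplier with $\gamma(t)\in W(t)^\circ$ for $\mu$-a.e. $t$. Under CQd it can be taken nondegenerate.*

*Proof.* *Step 1: auxiliary problems.* The function $h_k(t,x):=d_{P_k(t)}(x-\bar x(t))$ is upper semicontinuous and 1-Lipschitz in $x$. By Lemma 4.1(iii), $(\bar x,\bar u)$ is a local minimizer for the constraint $h_k\le0$. The maximum principle gives $(\lambda_k,p_k,\mu_k,\gamma_k)$, where $\gamma_k(t)$ is a convex combination of unit vectors of $P_k(t)^\circ$. Therefore, for $\mu_k$-a.e. $t$,
$$w+cB\subseteq P_k(t),\ c\ge0\quad\Longrightarrow\quad\gamma_k(t)\cdot w\le-c.\tag{6}$$
Gronwall's lemma gives
$$|q_k(t)|\le e^{C_f}\big(|q_k(1)|+\mu_k([t,1])\big).\tag{7}$$
Allowing any $\lambda_k\ge0$, we may thus normalize by $\lambda_k+|q_k(1)|+\mu_k([0,1])=1$.

*Step 2: passage to the limit.* Along a subsequence, $\lambda_k\to\lambda$ and $p_k\to p$ uniformly, while $\mu_k\to\mu$ and $\gamma_k\mu_k\to\gamma\mu$ weakly$^*$, with $|\gamma|\le1$. Then $q_k(t)\to q(t)$ at $t=1$ and outside a countable set. The normalization, (3) and the second part of (2) pass to the limit. So does the adjoint inclusion: write $-\dot p_k=q_kM_k$ with $M_k(t)\in\operatorname{conv}\partial_x^*f$, and take a weak$^*$ limit of $M_k$ in $L^\infty$.

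By Lemma 4.1(i), (ii) and a partition of unity, there is a continuous $v$ with $v(t)+B\subseteq P_k(t)$ for all $t$ and all large $k$. By (6), $\gamma\cdot v\le-1$ $\mu$-a.e., so $|\gamma|$ is bounded away from zero. Also by (6), $\gamma\cdot w_i\le0$ $\mu$-a.e. on each $J_i$. Hence $\gamma(t)\in W(t)^\circ\setminus\{0\}$ $\mu$-a.e.

By Lemma 4.1(i), $\operatorname{supp}\mu\subseteq\mathcal C$ and $\gamma(t)\in T_K(\bar x(t))^\circ$. Let $c(t)$ be the largest number with $c(t)\gamma(t)\in\partial^>d(\bar x(t))$. It is positive by Lemma 2.1. Since $\partial^>d$ is upper semicontinuous, $c$ is Borel and is bounded above and away from zero. Replacing $(\gamma,\mu)$ by $(c\gamma,\mu/c)$ gives (4) without changing $q$. If $\lambda>0$, we divide by $\lambda$.

*Step 3: nondegeneracy.* Assume CQd. It suffices to arrange that
$$\lambda+|q(1)|+\mu(]0,1])>0,\tag{8}$$
because $q$ is continuous on $]0,1]$ when $\mu(]0,1])=0$. If $0\notin\mathcal C$, (8) is automatic. Let $0\in\mathcal C$. We modify the auxiliary problems on intervals $[0,\alpha_k[$ with $\alpha_k\downarrow0$, which leaves Step 2 intact.

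Suppose first that $\ell(D\cap[0,\beta])=0$ for some $\beta\in\,]0,1[$. Then $d\circ\bar x$ has negative derivative a.e. on $[0,\beta]$, so $\bar x(t)\in\operatorname{int}K$ on $]0,\beta]$. Allow only the control $\bar u$ on $[0,\alpha_k[$, and set $h_k=-1$ for $t<\beta$. Local minimality persists and $\mu_k([0,\beta[)=0$, so (8) follows.

Otherwise, CQd and measurable selection give a set $F$ and a control $\hat u$ with the following properties: $\ell(F\cap[0,\varepsilon])>0$ for all $\varepsilon>0$, $\hat u=\bar u$ off $F$, and
$$\xi\cdot\big(f(t,x_0,\hat u(t))-f(t,x_0,\bar u(t))\big)<-\delta\qquad(t\in F,\ \xi\in\partial^*d(x_0)).$$
Put $\Delta(t):=f(t,\bar x(t),\hat u(t))-f(t,\bar x(t),\bar u(t))$ and $c:=\min\{1,\delta/4\}$. The compact set
$$\{w:|w|\le2C_u+1,\ \ \xi\cdot w\le-\delta/2\ \text{ for all }\xi\in\partial^*d(x_0)\}$$
lies in $\operatorname{int}T_K(x_0)$. By H2, it contains $\Delta(t)+cB$ for a.e. small $t\in F$. By Lemma 4.1, there is thus $\beta\in\,]0,1[$ such that $2C_uC_fe^{C_f}\beta\le c/2$ and, for large $k$,
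$$\Delta(t)+cB\subseteq P_k(s)\quad\text{for a.e. }t\in F\cap[0,\beta]\text{ and all }s\le\beta.\tag{9}$$

For $t<\alpha_k<\beta$, allow only the controls $\bar u(t),\hat u(t)$, and set $h_k=-1$. The constraint just dropped holds automatically. Indeed, let $(x,u)$ be a nearby process, let $t\le\alpha_k$, and put $G=\{s\le t:u(s)\ne\bar u(s)\}$. Gronwall's lemma gives
$$\Big|x(t)-\bar x(t)-\int_G\Delta(s)\,ds\Big|\le2C_uC_fe^{C_f}\,t\,\ell(G)\le c\,\ell(G).$$
So $x(t)-\bar x(t)\in P_k(t)$ by (9), and local minimality persists.

Choose $t\in F\cap\,]0,\alpha_k[$ at which (9) and the maximum condition hold. Since $\mu_k([0,\alpha_k[)=0$,
$$q_k(t)=q_k(\beta)+\int_t^\beta q_kM_k\,ds-\int_{[0,\beta[}\gamma_k\,d\mu_k.$$
Together with (6), (7) and (9), this yields
$$0\ge q_k(t)\cdot\Delta(t)\ge c\,\mu_k([0,\beta[)-2C_u|q_k(\beta)|-c/2.$$
If (8) failed, then $\lambda_k$, $q_k(1)$ and $\mu_k([\beta,1])$ would tend to zero. We would get $\mu_k([0,\beta[)\to1$ and, by (7), $q_k(\beta)\to0$. This contradicts the last inequality. ∎

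### 4.2. A Planar Alternative and Proof of Theorem 3.1

**Proposition 4.3.** *There is a countable set $Z$ with the following property. If $t\in\mathcal C\setminus Z$ is regular and $w$ is orthogonal to no element of $S(t)$, then $w\in W(t)$ or $-w\in W(t)$.*

*Proof.* Let $t_0$ be a regular contact time, and let $w_0$ be orthogonal to no element of $S(t_0)$. We shall find open neighbourhoods $J$ of $t_0$ and $V$ of $w_0$, and a finite set $E$, such that
$$V\subseteq W(t)\quad\text{or}\quad-V\subseteq W(t)\qquad\text{for each }t\in J\setminus E.\tag{10}$$
Countably many of the sets $J\times V$ cover all such pairs $(t_0,w_0)$. We then take for $Z$ the union of the corresponding sets $E$.

*Step 1: functions on a disc.* Write $K=\{\psi\le0\}$ near $\bar x(t_0)$, and define
$$\Psi_{a,w}(s,h):=\psi(\bar x(s)+a+hw).$$
By Lemma 2.1, $(\xi\cdot\dot{\bar x}(t_0),\xi\cdot w_0)\ne(0,0)$ for all $\xi\in\partial^0\psi(\bar x(t_0))$. By regularity, $s\mapsto\bar x(s)-s\dot{\bar x}(t_0)$ has arbitrarily small Lipschitz constant near $t_0$.

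Hence (1) and the upper semicontinuity of $\partial^0\psi$ give $r,\kappa,L>0$ with the following property. On the open disc $\mathcal D$ of centre $(t_0,0)$ and radius $3r$, for $|a|\le r$ and $|w-w_0|\le r$, both $\Psi_{a,w}$ and $-\Psi_{a,w}$ are $L$-Lipschitz and have only limiting subgradients of norm greater than $\kappa$. We also take $\psi$ to be $L$-Lipschitz. We claim:

**(A)** If $\Psi_{a,w}(p)>0$ and $B(p,\rho)\subset\mathcal D$, then a path in $B(p,\rho)\cap\{\Psi_{a,w}>0\}$ joins $p$ to a point $p^*$ with $\Psi_{a,w}(p^*)>\kappa\rho$.

To see this, maximize $\Psi_{a,w}-\kappa|\cdot-p|$ over the closure of the path component of $p$ in that set. The maximum is positive, so the maximizer $p^*$ belongs to the component. It is not interior to $B(p,\rho)$, since otherwise $0\in\partial(-\Psi_{a,w})(p^*)+\kappa B$. So $|p^*-p|=\rho$, and (A) follows.

*Step 2: the finite set.* Let $\Psi:=\Psi_{0,w_0}$ and $J:=\,]t_0-r,t_0+r[$. Since $\Psi(s,0)\le0$, the set $\{\Psi>0\}\cap\mathcal D$ splits into its parts $\Omega^+$ and $\Omega^-$ above and below the axis $h=0$. Put
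$$E:=\{t\in J:(t,0)\in\overline{\Omega^+}\cap\overline{\Omega^-}\}.$$
By (A), every component of $\Omega^\pm$ meeting $B((t_0,0),r)$ contains an open disc of radius $\min\{r,\kappa r/L\}$. So there are finitely many such components.

If $E$ were infinite, two points $(t_1,0)\ne(t_2,0)$ would lie in the closures of the same component $O^+$ of $\Omega^+$ and the same component $O^-$ of $\Omega^-$. Then $\Psi(t_i,0)=0$. Choose $p_i^\pm\in O^\pm$ within distance $\varepsilon$ of $(t_i,0)$. Join $p_1^\pm$ to $p_2^\pm$ inside $O^\pm$, and join $p_i^+$ to $p_i^-$ by a segment.

For small $\varepsilon$, the resulting loop crosses the axis exactly once on each side of $m:=((t_1+t_2)/2,0)$. So $m$ lies in a bounded component $O$ of the complement of the loop, and $\overline O\subset\mathcal D$.

The function $\Psi+\kappa|\cdot-m|$ is nonpositive at $m$. It is positive on the two paths. On the two segments it is at least $-L\varepsilon+\kappa(|t_2-t_1|/2-\varepsilon)$, which is positive for small $\varepsilon$. Its minimum over $\overline O$ is therefore attained in $O$. This produces a subgradient of $\Psi$ of norm at most $\kappa$, a contradiction. Thus $E$ is finite.

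*Step 3: sliding.* Let $V$ be the open ball of centre $w_0$ and radius $\min\{r,\kappa/(4L)\}$. Take $t\in J\setminus E$, and suppose $(t,0)\notin\overline{\Omega^+}$. For some $\rho\in\,]0,r[$, we have $\Psi\le0$ on the closed upper half of $B((t,0),2\rho)$. We show that every $w\in V$ is sliding at every $t'$ with $|t'-t|<\rho$.

Given $0<\varepsilon\le\rho$, put $\eta:=\min\{\varepsilon/4,\kappa\varepsilon/(4L)\}$. Suppose that $a\in A(t',\varepsilon)\cap\eta B$ and that $\Psi_{a,w}(s,h)>0$ for some $|s-t'|\le\eta$ and $0\le h\le\eta$. Apply (A) at $(s,h)$ with radius $\varepsilon/2$. The path cannot meet the axis, because $a\in A(t',\varepsilon)$. So its endpoint $p^*=(s^*,h^*)$ lies in the half disc above, with $0<h^*\le\varepsilon$. Then
$$\frac{\kappa\varepsilon}2<\Psi_{a,w}(p^*)\le\Psi(p^*)+L\big(|a|+h^*|w-w_0|\big)\le\frac{\kappa\varepsilon}2,$$
which is impossible. Hence $V\subseteq W(t)$.

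If instead $(t,0)\notin\overline{\Omega^-}$, the same argument below the axis gives $-V\subseteq W(t)$. This proves (10). ∎

*Proof of Theorem 3.1.* Take the multiplier of Proposition 4.2 and the set $Z$ of Proposition 4.3. Let $t\in\mathcal C\setminus Z$ be regular, with $0\ne\gamma(t)\in W(t)^\circ$. Since $W(t)$ is open, $\gamma(t)\cdot w<0$ for all $w\in W(t)$. By Proposition 4.3, every $w$ orthogonal to $\gamma(t)$ is therefore orthogonal to some element of $S(t)$. This is (a).

Fix $v\in\operatorname{int}T_K(\bar x(t))$. If $\gamma(t)\cdot\dot{\bar x}(t)\ne0$, then $w=v+c\,\dot{\bar x}(t)$ is orthogonal to $\gamma(t)$ for some $c\in\mathbb R$. But $\xi\cdot w=\xi\cdot v<0$ for all $\xi\in S(t)$, contradicting (a). So $\gamma(t)$ lies in $X:=\dot{\bar x}(t)^\perp$. Lemma 2.3, applied in $X$ with the projection of $v$, gives (b).

Nondegeneracy comes from Proposition 4.2, and normality from [5, Theorem 3.7]. ∎

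### 4.3. Proof of Theorem 3.4

Write $x=(\rho\cos\vartheta,\rho\sin\vartheta,y)$ with $y\in\mathbb R^{n-2}$. Let $\phi_0(s,y)$ be Lipschitz for small $y$ and $2\pi$-periodic in $s$, with $\phi_0(s,0)=0$. Assume:

**(B)** For all small $y\ne0$, every interval of length $|y|^{3/4}$ contains some $s$ with $\phi_0(s,y)\ge0$.

Let $\phi$ be $\phi_0+|y|^{9/8}$ multiplied by a smooth cutoff in $y$. The cutoff equals one near $y=0$ and has support so small that $|\phi|\le1/2$. Define
$$K:=\{\rho\ge1+\phi(\vartheta,y)\}.$$
This set is wedged at every boundary point. Normal cones transform naturally under diffeomorphisms, and the coordinates $(\vartheta,y,\rho)$ are orthonormal at $\rho=1$. So the proof of Lemma 2.1 shows that $\partial^*d(\bar x(t))$ consists of the normalized vectors
$$a_0\dot{\bar x}(t)+(0,0,a)-\bar x(t),\qquad(a_0,a)\in\partial^0\phi_0(t,0).\tag{11}$$
Likewise, $\partial\phi_0(t,0)$ gives $\partial^{*>}d(\bar x(t))$.

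**Lemma 4.4.** *For this $K$ and the data (5), $\bar x$ is a strict local minimizer, and CQd and CQn hold. For every multiplier, $\mu$ has no atom in $]0,1]$. If the multiplier is nondegenerate and $\gamma(t)\perp\dot{\bar x}(t)$ $\mu$-a.e. on $]0,1[$, then $\lambda=1$ and $\gamma\,d\mu=-\bar x(t)\,dt$ on $]0,1]$.*

*Proof.* *Optimality.* Let $x$ be feasible and uniformly close to $\bar x$. Put $z:=\rho-1$, $w:=(y,z)$ and $\omega:=1-\rho\dot\vartheta$. From $\rho^2\dot\vartheta^2+|\dot w|^2\le1$ we get $\omega\ge|\dot w|^2/2$. With $z^-:=\max\{-z,0\}$ and $|z|\le1/2$,
$$1-\vartheta(1)=\int_0^1\frac{\omega+z}{1+z}\,dt\ge\frac23\int_0^1\omega\,dt-2\int_0^1z^-\,dt.\tag{12}$$

Let $L$ be a Lipschitz constant of $\phi$. Suppose $z(t)<0$, and put $r:=|y(t)|$. Feasibility gives $0<z^-(t)\le Lr$. Choose an interval $I\subseteq[0,1]$ containing $t$, of length $l=3r^{3/4}$.

If $\int_I\omega\le l/6$, then $\vartheta$ increases over $I$ by at least $\frac23l-2\int_I\omega\ge r^{3/4}$. By (B), there is $t'\in I$ with $\phi(\vartheta(t'),y(t))\ge r^{9/8}$. Hence $z(t')\ge r^{9/8}-L|y(t')-y(t)|$. Since $z(t)<0$, the Cauchy–Schwarz inequality gives
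$$\frac{r^{9/4}}{(1+L)^2}\le|w(t')-w(t)|^2\le2l\int_I\omega.$$

Whether or not $\int_I\omega\le l/6$, the mean of $\omega$ over $I$ is thus at least $c\,z^-(t)^{3/4}$, with $c>0$ depending only on $L$. The weak type inequality for the Hardy–Littlewood maximal function gives
$$\ell(\{z^->h\})\le Ch^{-3/4}\int_0^1\omega\,dt\qquad(h>0),$$
with $C$ depending only on $L$. Integrating over $0<h<\|z\|_{L^\infty}$, we obtain
$$\int_0^1z^-\,dt\le4C\|z\|_{L^\infty}^{1/4}\int_0^1\omega\,dt.$$

For $x$ close enough to $\bar x$, (12) therefore yields $1-\vartheta(1)\ge\frac13\int_0^1\omega$. As $g=\rho\sin(1-\vartheta)$, we get $g(x(1))\ge0=g(\bar x(1))$. Equality forces $\omega=0$, hence $\dot w=0$ and $x=\bar x$.

*Constraint qualifications.* For $\tau\in[0,1]$, let $u=\cos\alpha\,\dot{\bar x}(\tau)+\sin\alpha\,\bar x(\tau)\in B$. The scalar product of $u-\dot{\bar x}(\tau)$ with the vector (11) at time $\tau$ is $a_0(\cos\alpha-1)-\sin\alpha$. For small $\alpha>0$, this is negative uniformly in $(a_0,a)$. By continuity of $\dot{\bar x}$, there is $\delta>0$ with $\Lambda(t,\bar x(\tau))<-\delta$ for all $t$ near $\tau$. This gives CQd and CQn.

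*Multipliers.* Here $p$ is constant and $q(1)=\lambda\dot{\bar x}(1)$. By (3) and left continuity, $q=b\,\dot{\bar x}$ on $]0,1[$, where $b\ge0$ has bounded variation. So
$$\gamma\,d\mu=\dot{\bar x}\,db-b\,\bar x\,dt\quad\text{on }]0,1[.$$
All jumps of $q$ in $]0,1]$ are parallel to $\dot{\bar x}$, whereas $\gamma\cdot\bar x<0$ by (11). Hence $\mu$ has no atom in $]0,1]$, and $b(1-)=\lambda$.

If $\gamma\perp\dot{\bar x}$, then $db=0$ and $b\equiv\lambda$. Nondegeneracy excludes $\lambda=0$. ∎

*Proof of Theorem 3.4.* Let $\Gamma(\cdot)$ be a smooth 1-periodic parametrization of $\Gamma$. Choose a smooth $\chi\ge0$, supported in $]-1,1[$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. For small $r>0$ and small $y\ne0$, define
$$\sigma(r):=\sqrt{\log_{32}(1/r)},\qquad\theta(s,r):=\sum_{k\ge0}\chi(\sigma(r)-k)\sin(16^{k^2}s),\qquad\phi_0(s,y):=\Gamma(\theta(s,|y|))\cdot y.$$
For each $r$, at most two terms of the sum are nonzero, and their frequencies are $r^{-4/5+o(1)}$. Also $r\sigma'(r)\to0$. Hence $r|\nabla\theta(s,r)|\to0$ uniformly in $s$, and
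$$\nabla\phi_0(s,y)=\big(0,\Gamma(\theta(s,|y|))\big)+o(1)\quad\text{as }y\to0.\tag{13}$$
So $\phi_0$, extended by zero at $y=0$, is Lipschitz, and it is smooth for $y\ne0$.

The higher frequency is a multiple of the lower one, so $\theta(\cdot,r)$ has a period smaller than $r^{3/4}$ when $r$ is small. This function is odd and has mean square at least $1/4$. It therefore takes all values in $[-1/2,1/2]$ on each period. Thus $\Gamma(\theta(\cdot,r))$ runs through all of $\Gamma$ on every interval of length $r^{3/4}$. Since $0\in\operatorname{conv}\Gamma$, (B) holds, and Lemma 4.4 gives (a).

By (13), the limits of gradients at $(t,0)$ from $y\ne0$ form exactly $\{0\}\times\Gamma$. Now let $(a_0,a)$ be a Fréchet subgradient or supergradient at a point $(s,0)$. Then $a_0=0$. As $\phi_0$ is odd in $y$, we have $\phi_0(s,y)=a\cdot y+o(|y|)$, so $a=\lim_{r\to0}\Gamma(\theta(s,r))\in\Gamma$. Hence $\partial^0\phi_0(t,0)=\{0\}\times\Gamma$, and (11) gives (b).

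In particular, all elements of $\partial^>d(\bar x(t))$ are orthogonal to $\dot{\bar x}(t)$. So Lemma 4.4 gives (c).

Finally, for $N\ge1$ consider the star
$$\Gamma_N:=\bigcup_{i=1}^N[0,e_i]-\frac1{2N}(1,\dots,1)\subset\mathbb R^N.$$
It has a smooth periodic parametrization, obtained by stopping at the vertices, and $0\in\operatorname{int}\operatorname{conv}\Gamma_N$. A convex combination of fewer than $N$ of its points has a coordinate equal to $-1/(2N)$, so it is not zero. The choice $\Gamma=\Gamma_{n-2}$ proves the last assertion. ∎

### 4.4. Proof of Proposition 3.5

**(a)** We use Section 4.3 with $n=3$. Put $h_k:=2^{-k}$ and
$$\phi_0(s,y):=-|y|+\sum_{k\ge1}\sum_{j\text{ odd}}\big(\min\{|y|,2h_k-|y|\}-|s-2\pi jh_k|\big)^+.$$
Off the axis $y=0$, the supports of the summands are pairwise disjoint and locally finite. Indeed, two summands of levels $k\ge k'$ have centres at least $2\pi h_k$ apart, and half-widths at most $2h_k$ at any common height. So the sum is a supremum, and $\phi_0$ is Lipschitz and nonpositive. It vanishes at $(2\pi jh_k,y)$ for odd $j$ and $|y|\le h_k$, which gives (B).

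Near a point with $y>0$, the function $\phi_0$ is the maximum of $-y$ and a single function $-|s-2\pi jh_k|-2(y-h_k)^+$. By the rule for maxima, its limiting subgradients lie on the segments joining $(0,-1)$ to the four points of $\{\pm1\}\times\{0,-2\}$. These segments avoid the origin. The case $y<0$ is symmetric.

On the axis, a Fréchet subgradient would have to be zero, since $\phi_0$ attains its maximum there. This is impossible, because $\phi_0=-2h_k$ at the points $(2\pi jh_k,2h_k)$, and for each $k$ these come within $O(h_k)$ of every point of the axis. Hence $0\notin\partial\phi_0(t,0)$, that is, $-\bar x(t)\notin\partial^{*>}d(\bar x(t))$.

Suppose a nondegenerate multiplier had the stated property. As $\mu$ has no atom in $]0,1]$, we would have $\gamma\perp\dot{\bar x}$ $\mu$-a.e. on $]0,1[$. Lemma 4.4 then gives $\gamma\,d\mu=-\bar x\,dt$, a contradiction.

**Setting for (b) and (c).** Let $K=\{x_n\ge\phi(x')\}$ with $\phi$ Lipschitz and $\phi(0)=0$. Let $\bar x$ be a Lipschitz curve in $K$ that meets the boundary only at a time $\tau\ge1/2$, with $\bar x(\tau)=0$. Take $f=u$, $g=x_n$, $x_0=\bar x(0)$ and
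$$U(t)=\dot{\bar x}(t)+B\quad(t<1/4),\qquad U(t)=\dot{\bar x}(t)+[0,1]e_n\quad(t\ge1/4).$$
Then CQd is vacuous, and CQn holds with $u=\dot{\bar x}(t)+e_n$.

For any multiplier, (3) gives $q=0$ before $\tau$, so $\gamma(\tau)\mu(\{\tau\})=q(1)=-\lambda e_n$. Nontriviality forces $\lambda=1$. Thus $\gamma(\tau)$ is a positive multiple of $-e_n$.

For a feasible $x$, put $w=(w',w_n):=x(1)-\bar x(1)$. For $t\ge1/4$ we have $\bar x(t)+w\in x(t)+\mathbb R_+e_n$, so
$$\bar x(t)+w\in K\qquad(t\ge1/4).\tag{14}$$
Local minimality follows once we show that (14) implies $w_n\ge0$ for small $w$.

**(b)** Take $\phi=|x_2|-|x_1|$ and $\bar x(t)=(t-\frac12,0,0)$. Condition (14) at $t=\frac12-w_1$ gives $w_3\ge0$. The set $\partial^0\phi(0)$ is the boundary of $[-1,1]^2$. Hence $-e_3\notin\partial^*d(0)$.

**(c)** Near zero, take $\phi(x')=\Gamma(\sigma(|x'|))\cdot x'$, where $\Gamma(\cdot)$ parametrizes $\Gamma_{n-1}$ and $\sigma$ is as in Section 4.3. As there, $\nabla\phi(x')=\Gamma(\sigma(|x'|))+o(1)$ and $\partial^0\phi(0)=\Gamma_{n-1}$. So $-e_n$ requires $n-1$ reachable gradients.

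For a small $s_0>0$, let $\bar x(t)=(se_1,\phi(se_1)+s^5)$ with $s=s_0(1-t)$. If $w'=0$, then (14) at $t=1$ gives $w_n\ge0$.

Otherwise put $r=|w'|$. For small $r$, $\sigma$ varies by more than one on $[r^{1/2},r^{1/4}]$. Since $0\in\operatorname{int}\operatorname{conv}\Gamma_{n-1}$, some $s$ in this interval has $\Gamma(\sigma(s))\cdot w'\ge cr$, with $c>0$ fixed. Along the segment from $se_1$ to $se_1+w'$, the function $\sigma(|\cdot|)$ varies by $o(1)$. By (14),
$$w_n\ge\phi(se_1+w')-\phi(se_1)-s^5\ge cr-o(r)>0.\qquad∎$$

## 5. Conclusions

For state constraints that are locally Lipschitz epigraphs, we have found how many reachable gradients of the oriented distance the maximum principle needs. For $n\ge3$, the number is $n-1$ if all times are to be covered. It is $n-2$ at regular times outside a countable set. The corresponding examples satisfy CQd and CQn. At those regular times, the theorems of [5] can therefore be freed of the convex hull exactly up to dimension three.

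Two questions are left open. We do not know whether the bound $n-2$ holds outside a countable set without the regularity assumption. We have also shown that exceptional regular times occur only for $n=3$, and leave higher dimensions undecided.
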